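# Free R-WAPG on Quadratics: One Momentum Rule That Is Optimal for Every Spectral Profile

Claude

*Autonomous unpublished manuscript*

**Abstract.** The Free R-WAPG method of Li and Wang feeds Nesterov's recurrence with a running average of the curvature seen along its own steps. We ask what this estimate measures and what it achieves when the error is spread over many eigenvalues. On every convex quadratic, in every dimension, we bound the number of iterations by a logarithmic integral of the spectral distribution of the initial error. The same integral is a minimax lower bound for all Krylov methods, including conjugate gradients. Free R-WAPG therefore attains the optimal convex, strongly convex, power-law and intermediate rates simultaneously, up to absolute constants, which no momentum sequence fixed in advance can do. We also identify the limit of the estimate on quadratics, prove that the iterates converge on every composite convex problem, and obtain an accelerated local rate on nondegenerate problems such as LASSO.

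## 1 Introduction

### 1.1 Motivations

Let $F=f+g$ be convex, let $\nabla f$ be $L$-Lipschitz, and let $T$ be the proximal gradient operator with step $1/L$. Starting from $y_0=x_0$ and $\alpha_0=1$, consider

$$x_{k+1}=Ty_k,\qquad y_{k+1}=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k),\tag{1.1}$$

where $\alpha_{k+1}>0$ and $\theta_{k+1}$ are defined by

$$\alpha_{k+1}^2=(1-\alpha_{k+1})\alpha_k^2+q_k\alpha_{k+1},\qquad \theta_{k+1}=\frac{\alpha_k(1-\alpha_k)}{\alpha_k^2+\alpha_{k+1}}.\tag{1.2}$$

In Nesterov's scheme [16], $q_k=\mu/L$ for the strong convexity modulus $\mu$. Free R-WAPG [12, Algorithm 1] uses instead an estimate $\mu_k=Lq_k$, given by $q_0=1/2$ and

$$q_k=\frac{q_{k-1}+r_k}{2},\qquad r_k=\frac{2D_f(y_k,y_{k-1})}{L\|y_k-y_{k-1}\|^2}.\tag{1.3}$$

Here $D_f(x,y)=f(x)-f(y)-\langle\nabla f(y),x-y\rangle$, and we put $r_k=q_{k-1}$ if $y_k=y_{k-1}$. We keep a valid $L$ fixed, so the line search of [12] is never triggered.

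The experiments of [12] suggest that $\mu_k$ does not estimate the modulus. On a singular quadratic it settles at a positive value. On LASSO it does not approach the modulus either, yet the method is fast. This leads to our question.

> When the error is spread over many eigenvalues, which one does $\mu_k$ follow? How does the resulting method compare with one designed with knowledge of that distribution?

### 1.2 Prior works

On quadratics, conjugate gradients minimizes the objective over the Krylov space. Optimal rates under power-law spectral conditions go back to Nemirovskii and Polyak [15] and Brakhage [5]. Velikanov and Yarotsky [18] give tight bounds under a power-law bound on the cumulative spectral measure, using momentum schedules that depend on the exponent.

Momentum driven by observed quantities appears in [2, 8, 14]. NAG-free [6] uses a nonincreasing curvature estimate. It is globally as fast as gradient descent on strongly convex functions, and it accelerates locally under further hypotheses on the Hessian and the starting point. Benedetti et al. [3] add a progress test that uses the optimal value. They obtain an $O(\log^2k/k^2)$ rate together with an accelerated linear rate. Kuruzov et al. [11] give a different restart-free method that does not need the optimal value, and Wu and Grimmer [19] give a parameter-free restart scheme. The results of [3, 11, 19] cover nonquadratic objectives, but they do not apply to (1.3), which has no progress test and is not monotone.

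For constant momentum, linear convergence is studied in [12, 13]. The rate of Free R-WAPG is left open in [12].

### 1.3 Contributions of this paper

Let $g=0$ and $f(x)=f^*+\frac L2\langle x-x^*,A(x-x^*)\rangle$, where $0\preceq A\preceq I$ and $x^*$ is the minimizer nearest to $x_0$. Fix an orthonormal eigenbasis of the range of $A$ and call its elements *modes*. For a mode with eigenvalue $\lambda$, let $\hat x$ be the corresponding coordinate of $x-x^*$. Fix $b\in\{0,1\}$ and define

$$\operatorname{err}(x)=\sum\lambda^b\hat x^2,\qquad \mathcal E(s)=\sum_{\lambda<s^2}\lambda^b\hat x_0^2,\qquad I_\Phi(\varepsilon)=\int_0^\infty\log_+\!\Big(\frac{\Phi(s)}{\varepsilon}\Big)\frac{ds}{s^2}.\tag{1.4}$$

Thus $\operatorname{err}$ is the squared distance to the solution set if $b=0$, and $2(f-f^*)/L$ if $b=1$. We call $\mathcal E$ the *spectral profile* of the initial error.

**Main results.** Theorem 4.6 gives an absolute constant $C$ such that Free R-WAPG satisfies

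$$\operatorname{err}(x_k)\le\varepsilon\quad\text{whenever}\quad k\ge C\,I_{\mathcal E}(\varepsilon/2).$$

Theorem 5.2 shows that on a class of quadratics defined by an envelope $\mathcal E\le\Phi$, every Krylov method needs at least $I_\Phi(\varepsilon)/15$ iterations in the worst case. Proposition 5.3 shows that no method with predetermined coefficients satisfies the upper bound.

Three further results complete the answer.

- The iterates of (1.1)–(1.2) converge on every composite convex problem, for *arbitrary* estimates $q_k\in[0,1]$ (Theorem 3.3).
- On quadratics, $\mu_k$ converges to the smallest Hessian eigenvalue present in the initial error, provided it is at most $L/2$. The gap then has exact asymptotics (Theorem 6.1).
- For polyhedral $g$ and a nondegenerate solution, the asymptotic rate is accelerated with respect to the curvature on the active face (Theorem 6.2).

**Organization.** Section 2 collects facts about (1.2), and Section 3 treats arbitrary estimates. Sections 4 and 5 prove the upper and lower bounds. Section 6 studies the limit of the estimates, and Section 7 discusses the scope of the results.

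## 2 Preliminaries

**Assumption 2.1 (composite model).** On a Euclidean space, $f$ is convex with $L$-Lipschitz gradient, $g$ is proper, closed and convex, and $F=f+g$ attains its minimum $F^*$.

In all proofs we divide $F$ by $L$ and take $L=1$. The proximal inequality [12, Theorem 2.3] then gives, for all $u$ and $y$,

$$F(Ty)+\tfrac12\|Ty-u\|^2\le F(u)+\tfrac12\|y-u\|^2.\tag{2.1}$$

We also use an elementary *averaging principle*. If $c_{k+1}=(1-\gamma_k)c_k+\gamma_kb_k$ with $\gamma_k\in[0,1]$ and $\sum\gamma_k=\infty$, then
$$\liminf b_k\le\liminf c_k\le\limsup c_k\le\limsup b_k.$$

Write $t_k=1/\alpha_k$ and $\omega_k=t_{k+1}^2/(t_k^2+t_{k+1})$.

**Lemma 2.2 (parameter sequences).** *Let $t_0\ge1$ and $q_k\in[0,1]$, and let (1.2) hold. Then for all $k$:*

1. *$t_{k+1}^2-t_k^2=t_{k+1}(1-q_kt_k^2)$, $\ \omega_k\le1$, and $1\le t_{k+1}\le t_k+1\le2t_k$.*
2. *$\theta_{k+1}=\omega_k(t_k-1)/t_{k+1}\ge0$, and*
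$$\frac{t_{k+1}-2}{t_k}\le\theta_{k+1}\le(1-\alpha_k)\min\Big(1,\frac{t_{k+1}}{t_k}\Big).$$
3. *$\alpha_{k+1}-\alpha_k\ge q_k/3-\alpha_k^2$.*

*In particular, $\sum\alpha_k=\infty$.*

*Proof.* The polynomial $\alpha^2-(q_k-\alpha_k^2)\alpha-\alpha_k^2$ is negative at $0$ and nonnegative at $1$, so $\alpha_{k+1}\le1$. Write $t=t_k$ and $t'=t_{k+1}$. Multiplying (1.2) by $t^2t'^2$ gives the identity in item 1. Hence $t'^2\le t^2+t'$, which gives the rest of that item.

For item 2, note that
$$\theta_{k+1}=(1-\alpha_k)\frac{tt'}{t^2+t'},\qquad t\theta_{k+1}=t'-\frac{tt'+t'^2}{t^2+t'},$$
and that $tt'\le\max(t^2,t'^2)\le t^2+t'$.

For item 3, write $\alpha_{k+1}-\alpha_k=\frac{\alpha_{k+1}}{\alpha_k+\alpha_{k+1}}(q_k-\alpha_k^2)$. The fraction lies in $[1/3,1]$. ∎

## 3 Stepwise inequalities for arbitrary estimates

In this section $t_0\ge1$ and $q_k\in[0,1]$ are arbitrary, and $(x_k)$ is any sequence with $F(x_1)<\infty$ and
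$$x_{k+2}=T\big(x_{k+1}+\theta_{k+1}(x_{k+1}-x_k)\big)\qquad(k\ge0).$$
Fix a minimizer $x^*$. Put $\delta_k=F(x_k)-F^*$, $h_k=\frac12\|x_k-x^*\|^2$, $v_{k+1}=x_k+t_k(x_{k+1}-x_k)$, and
$$E_k=t_k^2\delta_{k+1}+\tfrac12\|v_{k+1}-x^*\|^2,\qquad W_k=\delta_{k+1}+\tfrac{1-\alpha_k}{2}\|x_{k+1}-x_k\|^2.$$

**Lemma 3.1 (one step).** *For all $k\ge0$,*

$$W_{k+1}\le\delta_{k+2}+\tfrac12\|x_{k+2}-x_{k+1}\|^2\le W_k,\tag{3.1}$$
$$h_{k+1}=(1-\alpha_k)h_k+\alpha_kE_k-t_kW_k,\tag{3.2}$$
$$E_{k+1}\le\omega_kE_k+(1-\omega_k)h_{k+1}.\tag{3.3}$$

*Consequently $M_k=\max(E_k,h_k)$ is nonincreasing.*

*Proof.* Let $y=x_{k+1}+\theta_{k+1}(x_{k+1}-x_k)$. Inequality (3.1) follows from (2.1) with $u=x_{k+1}$, since $\theta_{k+1}^2\le1-\alpha_k$. Identity (3.2) follows by expanding $h_{k+1}$ with $x_{k+1}=(1-\alpha_k)x_k+\alpha_kv_{k+1}$.

For (3.3), apply (2.1) with $u=(1-\alpha_{k+1})x_{k+1}+\alpha_{k+1}x^*$, use the convexity of $F$, and multiply by $t_{k+1}^2$. Since $t_{k+1}\theta_{k+1}=\omega_k(t_k-1)$, we get
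$$E_{k+1}\le t_{k+1}(t_{k+1}-1)\delta_{k+1}+\tfrac12\|(1-\omega_k)x_{k+1}+\omega_kv_{k+1}-x^*\|^2.$$
Now use the convexity of the squared norm and $\omega_kt_k^2=t_{k+1}^2-\omega_kt_{k+1}\ge t_{k+1}(t_{k+1}-1)$. ∎

The monotonicity of $M_k$ gives only $\delta_{k+1}\le M_0/t_k^2$, which need not tend to zero. To obtain a rate, we mix $E_k$ and $h_k$ with weights computed backwards in time.

**Proposition 3.2 (decay on a window).** *For all $0\le j\le n$, we have $W_n\sum_{k=j}^nt_k\le5M_j$.*

*Proof.* Put $\beta_n=1$ and, for $k<n$,

$$u_k=1-\omega_k\beta_{k+1},\qquad \beta_k=1-(1-\alpha_k)u_k.\tag{3.4}$$

Then $u_k\in[0,1]$ and $\beta_k\in[\alpha_k,1]$. Let $V_k=(1-\beta_k)h_k+\beta_kE_k$. By (3.3) and (3.2),

$$V_{k+1}\le u_kh_{k+1}+(1-u_k)E_k=V_k-u_kt_kW_k.\tag{3.5}$$

By (3.4), $\beta_{k+1}t_{k+1}^2=(1-u_k)(t_k^2+t_{k+1})$ and $\beta_kt_k^2=(1-u_k)t_k^2+u_kt_k$. Therefore
$$\beta_{k+1}t_{k+1}^2-\beta_kt_k^2\ge t_{k+1}-3u_kt_k.$$
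Summing and using $\beta_jt_j^2\ge t_j$ gives
$$\sum_{k=j}^nt_k\le t_n^2+3\sum_{k=j}^{n-1}u_kt_k.$$
We also have $t_n^2W_n\le t_n^2\delta_{n+1}+\frac12\|v_{n+1}-x_n\|^2\le2E_n+2h_n$. Since $W_k$ is nonincreasing and $V_n=E_n$, (3.5) yields
$$W_n\sum_{k=j}^nt_k\le2E_n+2h_n+3(V_j-E_n)\le5M_j.\qquad∎$$

**Theorem 3.3 (convergence for arbitrary estimates).** *Under Assumption 2.1, run (1.1)–(1.2) with any $q_k\in[0,1]$. Then $(x_k)$ converges to a minimizer, and for every minimizer $x^*$,*
$$F(x_{n+1})-F^*\le\frac{5L\|x_0-x^*\|^2}{2\sum_{k=0}^n\alpha_k^{-1}}.$$

*Proof.* By (2.1), $E_0\le h_0$, so the bound follows from Proposition 3.2. Since $h_k\le M_0$ and $t_k\ge1$, the iterates are bounded and every cluster point is a minimizer.

Let $n\to\infty$ in (3.4) along a diagonal subsequence. This gives weights $\beta_k\in[\alpha_k,1]$ satisfying (3.4) for all $k$. With these weights, $V_k$ converges for every minimizer, by (3.5).

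Take two cluster points $x'$ and $x''$, and let $\Delta$ denote the difference between the quantities formed with $x^*=x'$ and with $x^*=x''$. Since $W_k$ does not depend on $x^*$, (3.2) gives
$$\Delta h_{k+1}-\Delta h_k=\frac{\alpha_k}{\beta_k}(\Delta V_k-\Delta h_k).$$
By the averaging principle, $\Delta h_k$ converges. Both $\pm\frac12\|x'-x''\|^2$ are among its cluster values, so $x'=x''$. ∎

**Remark 3.4.** For $g=0$ and nonincreasing estimates, the monotonicity of a maximum like $M_k$ and the bound $O(1/t_k^2)$ are due to [3, Theorem 1]. Backward weights appear in Attouch and Cabot [1]. Subtracting the energies of two minimizers is the device used for Nesterov's method in [4, 10].

## 4 Free R-WAPG on quadratics and its convergence rate

We show that the feedback (1.3) keeps $t_k$ from becoming too large (Lemma 4.3) and from staying too small (Lemma 4.4). Both statements are relative to the eigenvalues that currently carry the gradient.

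**Definition 4.1 (Rayleigh trajectory).** Let $A$ be symmetric with eigenvalues in $(0,1]$. A *Rayleigh trajectory* starts from any vectors $y_0,d_0$ and any numbers $t_0\ge1$, $q_0\in[0,1]$. It obeys (1.2) and
$$y_{k+1}=(I-A)(y_k+\theta_{k+1}d_k),\qquad d_{k+1}=y_{k+1}-y_k,\qquad q_{k+1}=\tfrac12(q_k+r_{k+1}),$$
where $r_k\in[0,1]$ is any number with $\langle Ad_k,d_k\rangle=r_k\|d_k\|^2$.

Every tail of a Rayleigh trajectory is again one. On a quadratic, translate $x^*$ to $0$ and restrict $A$ to its range. Since $x_{k+1}=(I-A)y_k$ and $\theta_1=0$, the points $y_k$ of Free R-WAPG form a Rayleigh trajectory with $t_0=1$ and $d_0=0$.

For each mode put $w_k=\lambda\hat y_k^2+\hat d_k^2$. Define
$$N_k=\langle Ad_k,d_k\rangle,\qquad G_k=\sum\lambda w_k=\|Ay_k\|^2+N_k.$$
A symbol such as $G_k[\lambda<s^2]$ denotes the sum over the indicated modes.

**Lemma 4.2 (decay of one mode).** *For every mode, every $k$, and all $j\le n$,*

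$$w_{k+1}\le w_k-\alpha_k\hat d_k^2,\qquad w_{n+1}\sum_{k=j}^nt_k\le5(\lambda^{-1}+2t_j^2)w_j.\tag{4.1}$$

*In particular, $G_{k+1}\le G_k-\alpha_kN_k$.*

*Proof.* Apply Section 3 to $F(x)=\lambda x^2/2$, with $x_0=\hat y_0-\hat d_0$ and $x_{k+1}=\hat y_k$. Then (3.1) gives $w_{k+1}\le2W_k=w_k-\alpha_k\hat d_k^2$. By Cauchy–Schwarz,
$$2M_j\le t_j^2\lambda\hat y_j^2+(|\hat y_j|+t_j|\hat d_j|)^2\le(\lambda^{-1}+2t_j^2)w_j.$$
Proposition 3.2 gives the second inequality. ∎

Fix $\eta=2^{-20}$, $c_0=2^{-12}$ and $C_1=2^{29}$.

**Lemma 4.3 (momentum does not overshoot).** *Let $t_0=1$, $d_0=0$ and $\sigma\in(0,1]$. If $G_n>0$ and $G_0[\lambda<\sigma^2]\le\eta G_n$, then $t_k\le22/\sigma$ for all $k\le n$.*

*Proof.* Put $m=\lceil10/\sigma\rceil\le11/\sigma$. Suppose that $k\le n$ is the first index with $t_k>2m$. By Lemma 2.2, $k\ge2m$ and $m<t_i\le2m$ on $J=\{k-m,\dots,k-1\}$.

*Step 1: the Rayleigh quotients are small on $J$.* Sum item 3 of Lemma 2.2 over $J$. Since $\alpha_k\le\alpha_{k-m}$, we get $\sum_Jq_i\le3/m$. As $r_i\le2q_i$, it follows that $\sum_Jr_i\le6/m$. Call $i\in J$ *good* if $r_i\le\sigma^2/2$. At most $12/(m\sigma^2)\le0.12m$ indices of $J$ are not good.

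*Step 2: an upper bound for $N_i$.* Every mode satisfies

$$\hat d_{i+1}=(1-\lambda)\theta_{i+1}\hat d_i-\lambda\hat y_i.\tag{4.2}$$

For $i<k$ we have $\theta_{i+1}\le1-1/(2m)$ and $|\lambda\hat y_i|\le\sqrt{\lambda w_0}$. Since $d_0=0$, it follows that $|\hat d_i|\le2m\sqrt{\lambda w_0}$. Using this for the modes below $\sigma^2$ gives
$$\|d_i\|^2\le4m^2\eta G_n+N_i/\sigma^2.$$
For good $i$, multiplying by $r_i$ yields $N_i\le8m^2\eta G_nr_i$. Hence

$$\sum_{i\text{ good}}N_i\le48\eta mG_n.\tag{4.3}$$

*Step 3: a lower bound for $N_i$.* Fix a mode with $\lambda\ge\sigma^2$, and put $\ell=\lceil1/(4\sqrt\lambda)\rceil\le m/8$. We claim that

$$|\hat d_i|+|\hat d_{i+\ell}|\ge\tfrac{3}{128}\sqrt{w_i}\qquad\text{if }i,\,i+\ell\in J.\tag{4.4}$$

We may assume that $w_i=1$, $|\hat d_i|\le1/2$ and $\hat y_i\ge0$. Then $\sqrt\lambda\,\hat y_i\ge3/4$. All later steps have size at most $1$, so $\sqrt\lambda\,\hat y_p\ge1/2$ for $i\le p<i+\ell$. Unrolling (4.2) gives
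$$\hat d_{i+\ell}=\chi\hat d_i-\lambda\sum_{p=i}^{i+\ell-1}\chi_p\hat y_p,\qquad \chi\in[0,1],\qquad \chi_p=\prod_{j=p+1}^{i+\ell-1}(1-\lambda)\theta_{j+1}.$$
In $\chi_p$, the factors $1-\lambda$ have product at least $1-(\ell-1)\lambda\ge3/4$. By Lemma 2.2, $\theta_{j+1}\ge(1-2/m)t_{j+1}/t_j$, so the remaining factors have product at least $\frac12(1-2\ell/m)\ge1/4$. Thus
$$\lambda\sum_p\chi_p\hat y_p\ge\tfrac3{32}\ell\sqrt\lambda\ge\tfrac3{128},$$
which proves (4.4).

By (4.4), $\hat d_i^2+\hat d_{i+\ell}^2\ge2^{-12}w_n$. At least $m-\ell-0.24m\ge m/2$ pairs $(i,i+\ell)$ consist of good indices, and each index lies in at most two pairs. Hence $\sum_{\text{good}}\hat d_i^2\ge2^{-14}mw_n$. Multiplying by $\lambda$ and summing over the modes with $\lambda\ge\sigma^2$ gives
$$\sum_{i\text{ good}}N_i\ge64\eta m(1-\eta)G_n.$$
This contradicts (4.3). ∎

**Lemma 4.4 (momentum does not stall).** *Let $m\ge1$ be an integer and $0<s\le c_0/m$. Suppose that $G_0>0$, $G_0[\lambda>s^2]\le c_0G_0$ and $G_{26m}\ge G_0/2$. Then $t_k>m$ for some $k\le26m$.*

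*Proof.* Normalize $G_0=1$, and suppose that $t_k\le m$ for all $k\le26m$.

*Step 1: a persistent gradient direction.* Lemma 4.2 gives $\sum_{k<4m}N_k\le m/2$, so $N_j\le1/8$ for some $j<4m$. Let $P$ project onto the modes with $\lambda\le s^2$. Then
$$\|PAy_j\|^2\ge G_j-N_j-c_0\ge1/4.$$
Put $e=PAy_j/\|PAy_j\|$ and $\pi_k=-\langle d_k,e\rangle$. For every $i$ we have $\|PAd_i\|\le s\sqrt{N_i}\le s$. Thus, for $j\le k<26m$,
$$\langle A(y_k+\theta_{k+1}d_k),e\rangle\ge\tfrac12-26ms\ge\tfrac14,$$
and therefore

$$\pi_{k+1}\ge\theta_{k+1}\pi_k+\tfrac14.\tag{4.5}$$

*Step 2: the steps are long on an interval.* We find $l\le16m$ such that

$$|\pi_k|\ge t_k/16\qquad(l\le k\le l+10m).\tag{4.6}$$

Let $j'=j+11m$. Suppose first that $\pi_{j'}<0$. Reading (4.5) backwards gives $\pi_k\le\pi_{k+1}-1/4$ for $j\le k<j'$. Hence $\pi_k\le-m/4$ on $[j,j+10m]$, and we take $l=j$.

Suppose now that $\pi_{j'}\ge0$. By (4.5) and $\theta_{k+1}t_k\ge t_{k+1}-2$,
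$$\pi_{k+1}-t_{k+1}/8\ge\theta_{k+1}(\pi_k-t_k/8).$$
Iterating from $j'$ and using $\theta_{k+1}\le(1-1/m)t_{k+1}/t_k$ gives
$$\pi_k\ge\frac{t_k}{8}\Big(1-(1-1/m)^{k-j'}\Big).$$
So we may take $l=j'+m$.

*Step 3: the estimate drops.* On the interval of (4.6), the bound $N_k\le s^2\|d_k\|^2+c_0$ gives
$$r_k\le s^2+256c_0/t_k^2\le257c_0/t_k^2.$$
We have $q_k\le2^{l-k}+\sum_{i=l+1}^k2^{-(k-i+1)}r_i$ and $t_k\le(k-i+1)t_i$. Since $\sum_{p\ge1}p^22^{-p}=6$, it follows that
$$q_kt_k^2\le2^{-6m}m^2+1542c_0\le\tfrac12\qquad(l+6m\le k\le l+10m).$$
For these $k$, item 1 of Lemma 2.2 gives $t_{k+1}-t_k\ge1/4$. Hence $t_{l+10m}\ge1+m$, a contradiction. ∎

**Proposition 4.5 (contraction).** *For any Rayleigh trajectory, if $\sigma\in(0,1]$ and $G_j[\lambda<\sigma^2]\le G_j/2$, then*
$$G_n\le(1-c_0/4)G_j\qquad\text{for all }n\ge j+C_1(t_j+1/\sigma).$$

*Proof.* We may assume that $j=0$, $G_0=1$ and $G_n\ge1/2$. Let $s^2$ be the smallest eigenvalue with $G_0[\lambda>s^2]\le c_0/2$. Then $G_0[\lambda\ge s^2]\ge c_0/2$ and $s\ge\sigma$. It suffices to find $i\le p<n$ with

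$$\sum_{k=i}^pt_k\ge30\max(t_i,1/s)^2.\tag{4.7}$$

Indeed, (4.1) then gives $w_n\le w_0/2$ for every mode with $\lambda\ge s^2$.

Start at $i=0$. While $t_i>1/s$, examine the indices in $[i,i+60t_i]$. If all of them have $t_k\ge t_i/2$, then (4.7) holds. Otherwise, move $i$ to one of them with $t_k<t_i/2$. All examined indices are at most $120t_0$. It remains to treat the case $t_i\le1/s$ with $i\le120t_0$.

Put $m=\lfloor c_0/s\rfloor$. If $m=0$, then $1/s<1/c_0$, and $30/c_0^2$ terms suffice in (4.7).

If $m\ge1$, Lemma 4.4 applies to the tail starting at any $k\le n-26m$, because $1/2\le G_k\le1$. So every block of $28m$ consecutive indices below $n$ contains, after its first $m$ indices, an index with $t_k>m$. Since $t_k$ increases by at most $1$ per step, the sum over the block is at least $m^2/2\ge c_0^2/(8s^2)$. Hence $240/c_0^2$ blocks suffice, and their total length is at most $6720/(c_0s)$.

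In each case $p<C_1(t_0+1/\sigma)\le n$. ∎

**Theorem 4.6 (complexity on quadratics).** *There is an absolute constant $C$ with the following property. For every quadratic as in Section 1.3, every $x_0$, every $\varepsilon>0$ and $b\in\{0,1\}$, Free R-WAPG satisfies*
$$\operatorname{err}(x_k)\le\varepsilon\qquad\text{for all }k\ge C\,I_{\mathcal E}(\varepsilon/2).$$

*Proof.* Since $d_0=0$, (4.1) gives $|\hat x_{k+1}|\le|\hat y_k|\le|\hat x_0|$ in every mode. We may therefore assume that $\operatorname{err}(x_0)>\varepsilon$.

Let $\Gamma(s)=G_0[\lambda<s^2]$. For $0<\xi<G_0$, put $\sigma(\xi)=\max\{s:\Gamma(s)\le\xi\}\in(0,1]$, so that

$$\frac1{\sigma(\xi)}=\int_0^\infty\mathbf 1\{\Gamma(s)>\xi\}\frac{ds}{s^2}.\tag{4.8}$$

*Step 1: halving $G$.* Let $0<\gamma<G_0$ and $\sigma=\sigma(\eta\gamma)$. As long as $G_k>\gamma$, we have $G_k[\lambda<\sigma^2]\le\Gamma(\sigma)\le\eta G_k$. Lemma 4.3 gives $t_k\le22/\sigma$. By Proposition 4.5, $G_k$ then contracts by the factor $1-c_0/4$ within $24C_1/\sigma$ steps. So passing from $G\le2\gamma$ to $G\le\gamma$ takes at most $C_2/\sigma(\eta\gamma)$ steps, where $C_2=96C_1/c_0$.

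*Step 2: summing over levels.* Apply Step 1 at all levels $2^i\gamma<G_0$ with $i\ge0$, and use (4.8). For any $\gamma>0$, we reach $G_k\le\gamma$ after at most

$$C_2\int_0^\infty\#\{i\ge0:\eta2^i\gamma<\Gamma(s)\}\frac{ds}{s^2}\le2C_2\,I_\Gamma(\eta\gamma/2)\tag{4.9}$$

steps.

*Step 3: from the gradient to the error.* Put
$$a=\max\{s:\mathcal E(s)\le3\varepsilon/4\}\in(0,1],\qquad p=4-2b,\qquad \gamma=a^p\varepsilon/4.$$
If $G_k\le\gamma$, then $\operatorname{err}(x_{k+1})\le\mathcal E(a)+a^{-p}G_k\le\varepsilon$. Since $\Gamma(s)\le s^p\mathcal E(s)$,
$$I_\Gamma(\eta\gamma/2)\le I_{\mathcal E}(\varepsilon/2)+\int_0^\infty\log_+\!\Big(\frac{4s^p}{\eta a^p}\Big)\frac{ds}{s^2}=I_{\mathcal E}(\varepsilon/2)+\frac{p(4/\eta)^{1/p}}{a}.$$
Finally, $I_{\mathcal E}(\varepsilon/2)\ge\log(3/2)/a\ge\log(3/2)$. This absorbs both the last term and the shift from $k$ to $k+1$. ∎

The table lists consequences of Theorem 4.6. In it, $p>0$ is arbitrary, and the method is told none of $R$, $M$, $p$, $\mu$.

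| Hypothesis | Bound on $I_{\mathcal E}(\varepsilon)$ | Bound on $\operatorname{err}(x_k)$ |
|---|---|---|
| $\lVert x_0-x^*\rVert\le R$ and $b=1$ | $2R/\sqrt\varepsilon$ | $8C^2R^2/k^2$ |
| $\mathcal E(s)\le Ms^p$ | $p(M/\varepsilon)^{1/p}$ | $2M(Cp/k)^p$ |
| $\mathcal E(s)\le M\exp(-s^{-p})$ | $\log_+^{1+1/p}(M/\varepsilon)$ | $2M\exp\big(-(k/C)^{p/(p+1)}\big)$ |
| nonzero Hessian eigenvalues $\ge\mu$, and $M=\operatorname{err}(x_0)$ | $\sqrt{L/\mu}\,\log_+(M/\varepsilon)$ | $2M\exp\big(-k\sqrt{\mu/L}/C\big)$ |

## 5 Free R-WAPG is optimal on every spectral class

The lower bound uses the classical subharmonicity argument behind Szegő's extremal theorem [17]. For $a\in(0,1/2]$, let $\nu_a$ be the law of $\lambda=(a^2+u^2)/(1+u^2)$, where $u$ has the Cauchy density $a/(\pi(a^2+u^2))$. It is an atomless probability measure on $[a^2,1]$.

**Lemma 5.1 (harmonic measure).**

1. *If $P$ is a real polynomial of degree at most $k$ with $P(0)=1$, then $\int\log P^2\,d\nu_a\ge-5ak$.*
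2. *If $\psi\ge0$ is nondecreasing, vanishes on $(0,a)$ and is constant on $[1/2,\infty)$, then*
$$\int\psi(\sqrt\lambda)\,d\nu_a\ge\frac a3\int_0^\infty\psi(s)\frac{ds}{s^2}.$$

*Proof.* Put $\Lambda(z)=\frac{1+a^2}{2}-\frac{1-a^2}{4}(z+z^{-1})$ and $z_0=\frac{1-a}{1+a}$, so that $\Lambda(z_0)=0$. The substitution $z=e^{i\varphi}$, $u=\tan(\varphi/2)$ shows that $\Lambda$ maps the Poisson measure of the unit disc at $z_0$ to $\nu_a$. The function $z^kP(\Lambda(z))$ is a polynomial, so the logarithm of its modulus is subharmonic. Hence
$$\int\log P^2\,d\nu_a\ge2k\log z_0\ge-4ak\log3\ge-5ak.$$

For item 2, the layer-cake formula reduces the claim to indicators of half-lines with endpoint $s\in[a,1/2]$. For these,
$$\nu_a(\lambda>s^2)\ge\mathbb P\Big(|u|\ge\frac{2s}{\sqrt3}\Big)=\frac2\pi\arctan\frac{\sqrt3\,a}{2s}\ge\frac a{3s}.\qquad∎$$

Call $\Phi:(0,\infty)\to[0,\infty)$ an *envelope* if it is nondecreasing and constant on $[1/2,\infty)$. The last condition excludes classes concentrated at the top eigenvalue, which one gradient step solves.

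**Theorem 5.2 (lower bound).** *Let $\Phi$ be an envelope, let $b\in\{0,1\}$, and let $0\le k<I_\Phi(\varepsilon)/15$. There is a finite-dimensional quadratic with $\mathcal E\le\Phi$ such that $\operatorname{err}(x)>\varepsilon$ for every*
$$x\in x_0+\operatorname{span}\{\nabla f(x_0),A\nabla f(x_0),\dots,A^{k-1}\nabla f(x_0)\}.$$

*Proof.* By monotone convergence, choose $a\in(0,1/2]$ with $\Phi(a)>\varepsilon$ and
$$I':=\int_a^\infty\log\big(\Phi(s)/\varepsilon\big)\frac{ds}{s^2}>15k.$$
Let $d\nu=\Phi(\sqrt\lambda)\,d\nu_a$. For every $P$ of degree at most $k$ with $P(0)=1$, Jensen's inequality and Lemma 5.1 give
$$\int P^2\,d\nu\ge\varepsilon\exp(-5ak+aI'/3)>\varepsilon.$$
Moreover, $\nu(\lambda<s^2)\le\Phi(s)$ for all $s$.

Round $\lambda$ upwards to a multiple of $1/N$. The image $\nu'$ of $\nu$ is finitely supported in $(0,1]$ and still satisfies $\nu'(\lambda<s^2)\le\Phi(s)$. As $N\to\infty$, its Gram matrix on polynomials of degree at most $k$ converges to that of $\nu$, which is positive definite. So $\min_P\int P^2d\nu'>\varepsilon$ for large $N$.

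Let $A$ be diagonal with the atoms of $\nu'$ as eigenvalues, and choose $x_0$ with $\lambda^b\hat x_0^2=\nu'(\{\lambda\})$. Every $x$ in the statement satisfies $x-x^*=P(A)(x_0-x^*)$ for such a polynomial $P$. Hence $\operatorname{err}(x)=\int P^2d\nu'>\varepsilon$. ∎

Suppose that some Krylov method, possibly designed for $\Phi$, reaches accuracy $\varepsilon/2$ in $k$ steps on the whole class $\{\mathcal E\le\Phi\}$. Theorems 4.6 and 5.2 show that Free R-WAPG reaches accuracy $\varepsilon$ on that class within $\lceil15Ck\rceil$ steps. Feedback is necessary for this.

**Proposition 5.3 (no predetermined sequence suffices).** *Let $P_k$ be fixed real polynomials with $\deg P_k\le k$ and $P_k(0)=1$. There is no constant $C$ for which the method $x_k-x^*=P_k(A)(x_0-x^*)$ satisfies the conclusion of Theorem 4.6. In particular, no momentum sequence chosen in advance satisfies it.*

*Proof.* Applied to one-dimensional problems, the conclusion would give $P_k(\lambda)^2\le2\exp(-k\sqrt\lambda/C)$ on $(0,1]$. For $k\ge2$, apply Lemma 5.1 with $a=1/k$ and $\psi(s)=\min(s,1/2)\mathbf 1\{s\ge a\}$. This gives
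$$-5\le\log2-\frac{\log(k/2)}{3C},$$
which fails for large $k$. ∎

**Remark 5.4.** The obstruction in Proposition 5.3 is the one found by Ivanov and Totik [9] for fast decreasing polynomials.

## 6 The limit of the estimates

This section explains the two experiments recalled in Section 1.1.

**Theorem 6.1 (quadratics).** *Run Free R-WAPG on a quadratic with $x_0\ne x^*$. Let $\lambda_*$ be the smallest eigenvalue among the modes with $\hat x_0\ne0$, and assume that $\lambda_*\le1/2$. Then $\mu_k\to L\lambda_*$ geometrically. Moreover, for some $K>0$,*
$$f(x_k)-f^*\sim Kk^2\big(1-\sqrt{\lambda_*}\big)^{2k}.$$

*Proof.* Put $a=\sqrt{\lambda_*}$ and $\theta_*=(1-a)/(1+a)$.

*Step 1: $\theta_k\le\theta_*$.* By induction, $r_k$, $q_k$ and $\alpha_k^2$ are all at least $\lambda_*$. If $\alpha_{k+1}\ge\alpha_k$, then $\theta_{k+1}\le(1-\alpha_k)/(1+\alpha_k)\le\theta_*$. Otherwise $q_k<1$, and (1.2) gives
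$$\theta_{k+1}=\frac{(\alpha_{k+1}-q_k)(1-\alpha_k)}{(1-q_k)\alpha_k}\le\frac{1+q_k-\alpha_k-q_k/\alpha_k}{1-q_k}\le\frac{1-\sqrt{q_k}}{1+\sqrt{q_k}}\le\theta_*.$$

*Step 2: the lowest mode does not oscillate.* For modes with eigenvalue $\lambda_*$ we have $\hat y_k=\varphi_k\hat y_0$, where $\varphi_{-1}=\varphi_0=1$ and
$$\varphi_{k+1}=(1-a^2)\big(\varphi_k+\theta_{k+1}(\varphi_k-\varphi_{k-1})\big).$$
Put $\psi_k=\varphi_k/(1-a)^k$ and $D_k=\psi_k-\psi_{k-1}$. Then $D_0=a$ and

$$D_{k+1}-D_k=(1+a)(\theta_*-\theta_{k+1})\frac{\varphi_{k-1}-\varphi_k}{(1-a)^k}.\tag{6.1}$$

By induction, $0<\varphi_k\le\varphi_{k-1}$ and $D_{k+1}\ge D_k\ge a$. Consequently $1-a\le\varphi_{k+1}/\varphi_k\le1-a^2$ for $k\ge0$.

*Step 3: the lowest mode dominates.* For a mode with $\lambda>\lambda_*$, put $z_k=\hat y_k/\varphi_k$, with $z_{-1}=z_0$. Then
$$z_{k+1}=(1-\lambda')\zeta_k,\qquad \zeta_k=z_k+\theta'_k(z_k-z_{k-1}),$$
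where
$$\lambda'=\frac{\lambda-\lambda_*}{1-\lambda_*}\in(0,1],\qquad \theta_k'=(1-a^2)\theta_{k+1}\frac{\varphi_{k-1}}{\varphi_{k+1}}\in[0,1].$$
For $U_k=\lambda'z_k^2+(z_k-z_{k-1})^2$, expansion gives
$$\begin{aligned}U_{k+1}&=\lambda'z_k^2+(1-\lambda')(\zeta_k-z_k)^2-\lambda'^2(1-\lambda')\zeta_k^2\\&\le U_k-\lambda'(z_k-z_{k-1})^2-\lambda'^2z_{k+1}^2.\end{aligned}$$
Two consecutive steps yield $U_{k+2}\le U_k-\lambda'U_{k+1}$, so $U_{k+2}\le U_k/(1+\lambda')$. Thus $z_k\to0$ geometrically.

For these modes, $|\hat d_k|\le\varphi_{k-1}(|z_k|+|z_{k-1}|)$. For the modes at $\lambda_*$ and $k\ge1$, we have $|\hat d_k|\ge a^2\varphi_{k-1}|\hat y_0|$. Hence $r_k\to\lambda_*$ geometrically, and so does $q_k$. Since
$$0\le\alpha_{k+1}^2-\lambda_*\le(1-a)(\alpha_k^2-\lambda_*)+(q_k-\lambda_*),$$
we also have $\alpha_k\to a$ and $\theta_k\to\theta_*$ geometrically.

*Step 4: asymptotics.* We have $\psi_{k-1}\le(k+1/a)D_k$. So (6.1) gives $D_{k+1}\le(1+O(k\rho^k))D_k$ for some $\rho<1$. Hence $D_k$ has a finite limit $D>0$, and $\varphi_k\sim Dk(1-a)^k$. Step 3 and $x_{k+1}=(I-A)y_k$ finish the proof. ∎

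Proposition 4.5 allows any initial state, so it survives linearization at a solution. In the next theorem, $g$ may be zero, an $\ell_1$ penalty, or the indicator of a polyhedron.

**Theorem 6.2 (local acceleration).** *Under Assumption 2.1, let $g$ be polyhedral, and let $\bar x$ be the limit of the Free R-WAPG iterates. Suppose that $f$ is $C^2$ near $\bar x$ and that $-\nabla f(\bar x)\in\operatorname{ri}\partial g(\bar x)$. Put $\mathcal T=(\partial g(\bar x)+\nabla f(\bar x))^\perp$, and suppose that, for some $\bar\mu\in(0,L]$,*
$$\langle\nabla^2f(\bar x)v,v\rangle\ge\bar\mu\|v\|^2\qquad(v\in\mathcal T).$$
*Then either $(x_k)$ is eventually constant, or*
$$\liminf_k\mu_k\ge\bar\mu\quad\text{and}\quad\limsup_k\|x_k-\bar x\|^{1/k}\le\exp\big(-c\sqrt{\bar\mu/L}\big),$$
*where $c>0$ is an absolute constant.*

*Proof.* The limit exists by Theorem 3.3. Take $\bar x=0$, put $\sigma=\sqrt{\bar\mu}$ and $S=\partial g(0)$, and assume that $(x_k)$ is not eventually constant.

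*Step 1: identification.* This is the standard argument; compare [7]. Near $0$, the polyhedral function $g-g(0)$ equals the support function of $S$. So, for large $k$, the subgradient
$$\xi_k=y_k-x_{k+1}-\nabla f(y_k)\in\partial g(x_{k+1})$$
belongs to $S$ and maximizes $\langle\cdot,x_{k+1}\rangle$ over $S$. Since $\xi_k\to-\nabla f(0)$, eventually $\xi_k\in\operatorname{ri}S$. This linear function is then constant on $S$, so $x_{k+1}\in\mathcal T$.

Let $A$ be the compression of $\nabla^2f(0)$ to $\mathcal T$. For large $k$, projecting onto $\mathcal T$ gives $x_{k+1}=(I-A)y_k+o(\|y_k\|)$. With $d_k=y_k-y_{k-1}$, we obtain

$$\begin{aligned}y_{k+1}&=(I-A)(y_k+\theta_{k+1}d_k)+o(\|y_k\|+\|d_k\|),\\ r_k\|d_k\|^2&=\langle Ad_k,d_k\rangle+o(\|d_k\|^2).\end{aligned}\tag{6.2}$$

*Step 2: the estimates.* Infinitely many $d_k$ are nonzero. At these indices $r_k\ge\sigma^2-o(1)$, and at the others $q_k=q_{k-1}$. The averaging principle gives $\liminf q_k\ge\sigma^2$. Applied to (1.2), it gives $\liminf\alpha_k^2\ge\sigma^2$. So $t_k\le2/\sigma$ eventually.

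*Step 3: contraction.* The quantity $G_k=\|Ay_k\|^2+\langle Ad_k,d_k\rangle$ is a squared norm of $(y_k,d_k)\in\mathcal T^2$. It is nonzero for large $k$, since otherwise the sequence would become constant.

Put $n=\lceil3C_1/\sigma\rceil$, and take indices $j\to\infty$ that realize $\limsup_jG_{j+n}/G_j$. For $0\le i\le n$, the vectors $(y_{j+i},d_{j+i})/\sqrt{G_j}$ and the numbers $t_{j+i},q_{j+i},r_{j+i}$ are bounded. Along a subsequence they converge. By (6.2), the limits form the first $n$ steps of a Rayleigh trajectory with $G_0=1$, $t_0\le2/\sigma$ and no eigenvalue below $\sigma^2$.

Proposition 4.5 gives $\limsup_jG_{j+n}/G_j\le1-c_0/4$. Therefore $\limsup_kG_k^{1/k}\le(1-c_0/4)^{1/n}$. Since $n\le4C_1/\sigma$ and $\|x_{k+1}\|=O(\sqrt{G_k})$, the claim follows. ∎

**Remark 6.3.** For LASSO, $\mathcal T$ consists of the vectors supported on the support of $\bar x$. One may take for $\bar\mu$ the smallest eigenvalue of the Gram matrix of the active columns. This number can be positive while the modulus of $f$ is zero, which accounts for the behaviour of $\mu_k$ reported in [12].

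## 7 Discussions

On quadratics, the estimate of Free R-WAPG follows the part of the spectrum that currently carries the gradient. Halving the gradient energy costs at most a constant times the inverse square root of a spectral quantile. The sum of these costs is the logarithmic integral in (1.4), and no Krylov method can improve on that integral over a spectral class by more than constant factors.

The results have three limits. First, our absolute constants are very large and have not been optimized, although Theorem 6.1 shows that the eventual rate on a quadratic equals that of V-FISTA with the exact parameter. Second, the optimality is minimax over spectral classes: on a single instance with few distinct eigenvalues, conjugate gradients terminates and Free R-WAPG in general does not. Third, for nonquadratic objectives we prove only the global guarantee of Theorem 3.3 and the local rate of Theorem 6.2. We do not claim uniform acceleration there, and we do not analyze the line search.

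## References

1. H. Attouch and A. Cabot, *Convergence rates of inertial forward-backward algorithms*, SIAM J. Optim., 28 (2018).
2. M. Barré, A. Taylor and A. d'Aspremont, *Complexity guarantees for Polyak steps with momentum*, arXiv:2002.00915.
3. E. Benedetti, C. Castera, J.-F. Aujol, S. Rebegoldi and L. Zanni, *Single-loop adaptive algorithm for convex and strongly convex optimization with anytime guarantees*, arXiv:2612.34960.
4. R. I. Boţ, J. Fadili and D.-K. Nguyen, *The iterates of Nesterov's accelerated algorithm converge in the critical regimes*, preprint, 2025.
5. H. Brakhage, *On ill-posed problems and the method of conjugate gradients*, in Inverse and Ill-Posed Problems, Academic Press, 1987.
6. J. V. Cavalcanti, L. Lessard and A. C. Wilson, *Adaptive acceleration without strong convexity priors or restarts*, arXiv:2506.13033.
7. W. L. Hare and A. S. Lewis, *Identifying active constraints via partial smoothness and prox-regularity*, J. Convex Anal., 11 (2004).
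8. X. Hu, S. Pollock, Z. Xue and Y. Zhu, *An adaptive framework for first-order gradient methods*, arXiv:2602.13620.
9. K. G. Ivanov and V. Totik, *Fast decreasing polynomials*, Constr. Approx., 6 (1990).
10. U. Jang and E. K. Ryu, *Point convergence of Nesterov's accelerated gradient method: an AI-assisted proof*, preprint, 2025.
11. I. Kuruzov, A. Vyguzov, I. Dorofeev and A. Gasnikov, *Universal restart-free proximal acceleration with upper and lower curvature adaptation*, arXiv:2611.41731.
12. H. Li and X. Wang, *Relaxed weak accelerated proximal gradient method: a unified framework for Nesterov's accelerations*, arXiv:2504.06568.
13. H. Li and X. Wang, *Linear convergence of Nesterov's acceleration for all momentum parameter*, arXiv:2611.10205.
14. Y. Malitsky and K. Mishchenko, *Adaptive gradient descent without descent*, ICML, 2020.
15. A. S. Nemirovskii and B. T. Polyak, *Iterative methods for solving linear ill-posed problems under precise information I, II*, Engineering Cybernetics, 22 (1984).
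16. Y. Nesterov, *Lectures on Convex Optimization*, Springer, 2018.
17. G. Szegő, *Orthogonal Polynomials*, 4th ed., American Mathematical Society, 1975.
18. M. Velikanov and D. Yarotsky, *Tight convergence rate bounds for optimization under power law spectral conditions*, arXiv:2202.00992.
19. Y. Wu and B. Grimmer, *A parameter-free restart scheme without logarithmic overheads in sublinear regimes*, arXiv:2605.30502.
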